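\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\EXPSPACE}{\ensuremath{\mathbf{EXPSPACE}}}
\newcommand{\EXPTIME}{\ensuremath{\mathbf{EXPTIME}}}
\newcommand{\PSPACE}{\ensuremath{\mathbf{PSPACE}}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\G}{\mathcal{G}}
\newcommand{\anc}{\mathit{anc}}
\newcommand{\dep}{\mathit{depth}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\echo}{\mathit{echo}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\pad}{\mathit{pad}}
\newcommand{\piece}{\mathit{piece}}
\newcommand{\nxt}{\mathit{next}}

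\title{Dense-Time Timeline-Based Planning with Replicated Components:\\ Decidability, Complexity, and Fleet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In timeline-based planning, every state variable receives exactly one timeline. Over dense time the problem is undecidable, even for simple trigger rules, and even for bounded token durations. We ask what happens if the planner may use any finite number of copies of every state variable (a \emph{fleet}). Both cases then become \textbf{decidable} and \EXPSPACE-complete, with singular intervals and references to the past allowed. In the worst case, the smallest fleet is doubly exponential for simple rules and triply exponential for bounded durations. If a horizon is given in binary, the problem is \EXPTIME-complete for arbitrary rules and durations. Without a horizon, two interval atoms on one token of unbounded duration make it \textbf{undecidable}, even over discrete time, where ordinary planning is decidable. These results concern the standard semantics of rules. The complexity bounds for bounded durations and for a given horizon, and the undecidability, also hold under the future semantics.
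\end{abstract}

\section{Introduction}

This paper studies timeline-based planning over dense time when the components of the system can be replicated. In \emph{timeline-based planning} (TP), a system is described by state variables. The behavior of a variable is a \emph{timeline}, that is, a sequence of \emph{tokens}, each of which holds one value for some time. Synchronization rules tie the timelines together. A \emph{trigger-less rule} asks for some tokens in a given temporal relation, and a \emph{trigger rule} asks for such tokens around every token with a given value.

Over discrete time, TP is \EXPSPACE-complete~\cite{GMCO17}. Over dense time it is undecidable~\cite{KR18}, and it remains so under the \emph{future semantics}, in which trigger rules only look forward~\cite{BMMP19}. Bozzelli, Molinari, Montanari, and Peron~\cite{BMMP18} identified decidable cases. They call a trigger rule \emph{simple} if each existentially quantified token occurs in at most one interval atom. Simple rules alone do not restore decidability. Together with the future semantics they do, at a non-primitive recursive cost, which drops to \EXPSPACE\ when singular intervals are also forbidden.

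These results restrict the rules and keep the assumption that each variable has one timeline. However, the number of satellites, antennas, or vehicles of each kind is often a design choice. Before choosing it, one wants to know whether any number is enough. We therefore ask:
\begin{quote}
\emph{Is there a plan if every state variable may be given any finite number of timelines? If so, how many are needed?}
\end{quote}
We call such a collection of timelines a \emph{fleet}. All its timelines are subject to the rules, and a rule may take the tokens it needs from any of them. The problem is also a relaxation of TP, so a negative answer proves that the ordinary problem has no solution. To our knowledge, it has not been studied before.

Call a domain \emph{narrow} if no trigger rule relates both endpoints of an existentially quantified token of unbounded duration to other tokens. Domains with simple rules are narrow, and so are domains with arbitrary rules and bounded durations. We prove that the fleet problem for narrow domains is \EXPSPACE-complete under the standard semantics. Singular intervals and references to the past are allowed. The worst-case size of the smallest fleet is doubly exponential for simple rules and triply exponential for bounded durations. With a horizon in binary, the fleet problem is \EXPTIME-complete for all domains.

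Replication can also make planning harder. Just beyond simple rules, with two interval atoms on one quantified token, the fleet problem without a horizon is undecidable even over discrete time. Moreover, our \EXPSPACE\ lower bound holds in a fragment for which ordinary planning is in \PSPACE~\cite{BMMP18}.

The main difficulty in the upper bounds is that a fleet must be finite. Tokens may support each other in cycles, and density allows one to keep answering demands with new tokens that are ever closer together. We isolate the exact obstruction, an infinite sequence of shrinking intervals of fractional parts, and exclude it by a fixed parity condition in a game on regions. For narrow domains, this game can then be played with a single counter. The algorithm never discretizes time: a grid that carries a plan may need triply exponentially many points per time unit.

The closest models we know are timed networks~\cite{AJ03}, in particular those with disjunctive guards~\cite{SS20,AEJK24}. As in a fleet, a process there can rely on any other process. A guard, however, tests only the present, whereas a rule measures distances into the past and the future. In datalogMTL~\cite{BKRXZ18}, singular intervals over dense time are also compatible with an \EXPSPACE\ bound, but rule heads contain no disjunctions or existential choices. Our proofs borrow several ideas. The use of finite memory to turn ``no infinite chain'' into ``bounded chains'' comes from work on constraint LTL and register games~\cite{DD07,EFK21}, and our placement of new time points adapts the data-assignment function of Exibard, Filiot, and Khalimov~\cite{EFK21}. We solve one-counter games by the method of Vardi and Serre~\cite{Var98,Ser06}. The \EXPSPACE\ and \EXPTIME\ lower bounds follow the reduction of Jan\v{c}ar, Osi\v{c}ka, and Sawa for countdown games~\cite{JOS20}.

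\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} defines fleets and narrow domains. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:undec} proves undecidability in the general case, and Section~\ref{sec:lower} gives the lower bounds on complexity and fleet size. Section~\ref{sec:concl} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\mathit{Intv}$ be the set of intervals of non-negative reals with endpoints in $\mathbb{N}\cup\{\infty\}$. We write $\fl{t}$ and $\{t\}$ for the integer and fractional parts of $t$. All numbers in the input are in binary.

We use three standard facts~\cite{GTW02}. Every $\omega$-regular language is accepted by a deterministic parity automaton. The winner of a finite parity game has a positional winning strategy. Parity games with a fixed number of priorities can be solved in polynomial time. Our players are Eve and Adam. A player who cannot move loses, and Eve wins an infinite play of a parity game if the largest priority seen infinitely often is even.

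\subsection{The TP problem}

We use the framework of~\cite{BMMP18}, except that we describe a token by its start and end times instead of its duration.

\begin{definition}
A \emph{state variable} $x=(V_x,T_x,D_x)$ consists of a finite set $V_x$ of values, a transition function $T_x:V_x\to 2^{V_x}$, and a duration constraint $D_x:V_x\to\mathit{Intv}$. A \emph{token} is a triple $(v,s,e)$ with $v\in V_x$, real numbers $0\le s\le e$, and $e-s\in D_x(v)$. A \emph{timeline} for $x$ is a finite non-empty sequence of tokens $(v_0,s_0,e_0)\cdots(v_n,s_n,e_n)$ with $s_0=0$, and with $s_{i+1}=e_i$ and $v_{i+1}\in T_x(v_i)$ for all $i<n$.
\end{definition}

We assume that different variables have disjoint sets of values, and write $V$, $T$, and $D$ for the unions over all variables.

Rules refer to tokens by \emph{names}. The terms $\st(o)$ and $\en(o)$ denote the start and the end of the token named $o$. An \emph{interval atom} has the form $\tau'-\tau\in I$, where $\tau,\tau'$ are terms and $I\in\mathit{Intv}$. A \emph{time-point atom} has the form $\tau-n\in I$ or $n-\tau\in I$, with $n\in\mathbb{N}$. We use obvious abbreviations, such as $\st(o')=\st(o)+3$.

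\begin{definition}
An \emph{existential statement} has the form $\exists o_1[v_1]\cdots\exists o_n[v_n].\,\mathcal{C}$, where $n\ge0$ and $\mathcal{C}$ is a conjunction of atoms. A \emph{trigger rule} and a \emph{trigger-less rule} have the respective forms
\[
o_0[v_0]\to\mathcal{E}_1\vee\dots\vee\mathcal{E}_k
\qquad\text{and}\qquad
\top\to\mathcal{E}_1\vee\dots\vee\mathcal{E}_k,
\]
where the $\mathcal{E}_i$ are existential statements with no free name other than the \emph{trigger} $o_0$, if present. A trigger rule is \emph{simple} if, in each of its statements, every quantified name occurs in at most one interval atom.
\end{definition}

A set $X$ of tokens satisfies a trigger-less rule if, for one of its statements, there are tokens in $X$ with values $v_1,\dots,v_n$ that make $\mathcal{C}$ true. These tokens need not be distinct. It satisfies a trigger rule if the same holds for every interpretation of $o_0$ by a token of $X$ with value $v_0$.

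A \emph{domain} $P=(SV,R)$ consists of finite sets of state variables and rules. A \emph{plan} gives one timeline to each variable so that the set of all their tokens satisfies $R$. The \emph{TP problem} asks whether a plan exists. This is the \emph{standard semantics}, which we use unless stated otherwise. The \emph{future semantics} of $P$ is the standard semantics of the domain $P^{f}$ obtained by adding the atoms $\st(o_0)\le\st(o_i)$, for $1\le i\le n$, to each statement of a trigger rule.

\subsection{The fleet problem}

\begin{definition}
A \emph{fleet} gives each state variable a finite non-empty set of timelines. Its \emph{size} is the total number of timelines. It is a \emph{fleet plan} of $P$ if the set of all its tokens satisfies every rule, and it is \emph{within horizon $H$} if all its tokens end strictly before $H$. The \emph{fleet problem} asks whether $P$ has a fleet plan. The \emph{fleet problem with horizon} asks for one within a given integer horizon $H\ge1$.
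\end{definition}

\begin{definition}
An atom is \emph{linking} if it mentions two distinct names. A name $o$ quantified in a statement of a trigger rule is \emph{two-ended} if both $\st(o)$ and $\en(o)$ occur in linking atoms of that statement, and \emph{one-ended} otherwise. A domain is \emph{one-ended} if it has no two-ended name. It is \emph{narrow} if $D(v)$ is bounded for every quantifier $\exists o[v]$ with $o$ two-ended.
\end{definition}

Narrowness restricts neither triggers nor trigger-less rules. A domain with simple trigger rules is one-ended, hence narrow. If $P$ has \emph{bounded durations}, that is, every $D(v)$ is bounded, then both $P$ and $P^f$ are narrow. If the interval atoms of the trigger rules mention only start times, then both $P$ and $P^f$ are one-ended.

Table~\ref{tab} compares the two problems. Its middle column comes from~\cite{KR18,BMMP18,BMMP19}. For the second row, observe that the reduction in~\cite{BMMP19} stores each configuration in one time unit, so it remains correct with all durations in $]0,1]$. For the fourth row, observe that the hardness proof in~\cite[Section~4]{BMMP18} compares only start times.

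\begin{table}[ht]
\centering\small
\begin{tabular}{r|c|c}
 & TP problem & Fleet problem\\\hline
Unrestricted, either semantics & Undecidable & Undecidable\\
Bounded durations, either semantics & Undecidable & \EXPSPACE-complete\\
Simple rules, standard semantics & Undecidable & \EXPSPACE-complete\\
Simple rules on start times, future & Non-primitive recursive & \EXPSPACE-complete\\
Simple rules, future & Non-primitive recursive & \EXPSPACE-hard (decidable?)
\end{tabular}
\caption{One timeline per variable versus fleets, over dense time and without a horizon.}
\label{tab}
\end{table}

\section{Solving the fleet problem for narrow domains}\label{sec:upper}

We first characterize the existence of a fleet plan within a given horizon by a finite game (Subsections~\ref{sec:game} and~\ref{sec:finite}). This part applies to all domains. We then remove the horizon for narrow domains (Subsection~\ref{sec:line}).

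Fix a domain $P$. For the future semantics, first replace it by $P^f$. For each variable $x$ we add the rule $\top\to\bigvee_{v\in V_x}\exists o[v].\top$, and for each value $v$ we add the \emph{predecessor rule}
\[
o[v]\to\ \st(o)=0\ \vee\bigvee_{u\,:\,v\in T(u)}\exists o'[u].\ \en(o')=\st(o).
\]
Every fleet satisfies these rules. The names quantified in predecessor rules are called \emph{predecessor names}. They are one-ended, so a narrow or one-ended domain remains so.

After renaming, each quantified name $o$ belongs to a single statement. We write $v(o)$ for its value and $\theta_o$ for the conjunction of the atoms of that statement in which $o$ is the only name.

\subsection{A game on regions}\label{sec:game}

\paragraph{Positions.}
Let $o$ be quantified in a trigger rule, and let $t=(v,s,e)$ be a token. The \emph{anchor} $\anc_o(t)$ retains the endpoints of $t$ that linking atoms can see. It is $(s,e)$ if $o$ is two-ended, $(e,e)$ if $o$ is one-ended and $\en(o)$ occurs in a linking atom, and $(s,s)$ otherwise.

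Fix a horizon $H$. A \emph{position} is either the \emph{root} $(\top,0,0)$ or a triple $(o,a,b)$, where $o$ is quantified in a trigger rule and $0\le a\le b<H$. A token $t$ \emph{serves} $(o,a,b)$ if it has value $v(o)$, satisfies $\theta_o$, and has $\anc_o(t)=(a,b)$.

\begin{lemma}\label{lem:subst}
Suppose that a statement of a trigger rule is true when its trigger is $t$ and its names $o_1,\dots,o_n$ are $t_1,\dots,t_n$. It remains true if each $t_i$ is replaced by any token that serves $(o_i,\anc_{o_i}(t_i))$.
\end{lemma}
\begin{proof}
Linking atoms, and atoms that mention only the trigger, involve times that do not change. Every other atom belongs to some $\theta_{o_i}$.
\end{proof}

\paragraph{Rounds.}
A play starts at the root. In each round, Eve makes a \emph{move} in two parts, using only tokens that end before $H$.
\begin{enumerate}
\item She chooses \emph{principal tokens}. At $(o,a,b)$ she chooses one token that serves this position. At the root she chooses one statement of each trigger-less rule, and tokens that satisfy it.
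\item For each principal token $t$, and each trigger rule whose trigger has the value of $t$, she chooses a statement of the rule and tokens that satisfy it with $t$ as the trigger. These tokens are the \emph{witnesses}.
\end{enumerate}
Adam then picks a witness $t'$, chosen for some name $o'$, and the next position is $(o',\anc_{o'}(t'))$. We fix an integer $M\ge2$, with $M=O(|P|^2)$, that exceeds the number of start and end times in any move.

\paragraph{The winning condition.}
The \emph{marks} of a position $(o,a,b)$, the root included, are $0,\{a\},\{b\},1$. A \emph{window} of the position is an interval $[x,y]$ whose endpoints $x<y$ are marks. A \emph{thread} of a finite or infinite play $p_0p_1\cdots$ is a sequence $w_0\supseteq w_1\supseteq\cdots$ in which $w_i$ is a window of $p_i$. A step of the thread is \emph{strict} if $w_i\ne w_{i+1}$. Eve wins an infinite play if
\begin{itemize}
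\item[(W1)] infinitely many of its positions carry a name that is not a predecessor name, and
\item[(W2)] none of its threads has infinitely many strict steps.
\end{itemize}
Condition (W1) makes every timeline reach time $0$. To see the purpose of (W2), consider the simple rule
\[
o[v]\to\exists o'[v].\ \st(o)<\st(o')\wedge\st(o')<1 .
\]
By density, Eve can keep meeting this demand forever, yet no finite set containing a token with value $v$ satisfies it. The windows $[\st(o),1]$ form a thread that violates (W2).

\paragraph{The finite quotient.}
As in~\cite{AD94}, two tuples of times are \emph{equivalent} if corresponding entries have the same integer part, and their fractional parts, together with $0$, are ordered in the same way, equalities included. Equivalent tuples satisfy the same atoms and duration constraints. We write $[p]$ for the class of a position $p$, and $[p,m]$ for the joint class of $p$ and a move $m$ at $p$. Classes retain all names, values, and chosen statements.

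The \emph{label} of a round from $p$ to $p'$ records whether $p'$ carries a predecessor name, and how the marks of $p$ and $p'$ are ordered together. Labels form a fixed finite alphabet. A window is designated by two of the four marks, and a label tells which windows of $p'$ are contained, or strictly contained, in which windows of $p$. So threads, (W1), and (W2) make sense for sequences of labels. A B\"uchi automaton can guess a violation of (W1) or (W2). Hence there is a deterministic parity automaton $\mathcal{D}$, independent of $P$ and $H$, that accepts exactly the label sequences satisfying both.

The \emph{region game} $\G(P,H)$ is the following finite parity game. Eve's vertices are the pairs $([p],d)$, where $d$ is a state of $\mathcal{D}$, and they have the priority of $d$. From $([p],d)$ she goes to a vertex $([p,m],d)$ of priority $0$. There Adam picks a witness, which leads to $([p'],d')$, where $p'$ is the next position and $d'$ is the successor of $d$ on the label of the round. The game starts at the root with the initial state of $\mathcal{D}$. Let $B$ be six times the number of Eve's vertices, so that $B=O(|P|\,H^2)$.

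\subsection{From winning strategies to finite fleets}\label{sec:finite}

\begin{proposition}\label{prop:game}
A domain $P$ has a fleet plan within horizon $H$ if and only if Eve wins $\G(P,H)$. In that case it has one of size at most $|V|(HN)^2$ in which all times are multiples of $1/N$, where $N=(2M)^{B+1}$. If $P$ is one-ended, one can take $N=2M(B+1)+2$.
\end{proposition}

\begin{proof}
Let $X$ be the set of tokens of a fleet plan within horizon $H$. The \emph{height} of $t\in X$ is the least length of a timeline that consists of tokens of $X$ and ends with $t$. Eve keeps an actual play in mind and announces the classes of its moves. She uses only tokens of $X$, and after the first round her principal token is the witness that Adam has just picked. For the predecessor rule of a token of height $1$ she chooses the statement $\st(o)=0$. For any other token she chooses a predecessor of smaller height. She can always move, because $X$ satisfies the rules. Condition (W1) holds because heights cannot decrease forever, and (W2) holds because only finitely many windows arise from $X$.

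Conversely, let $\sigma$ be a positional winning strategy for Eve.

\begin{claim}\label{cl:depth}
In a finite play that follows $\sigma$, every thread has at most $B$ strict steps.
\end{claim}

Indeed, after each strict step, record Eve's vertex and the pair of marks that designates the current window. There are at most $B$ possible records. If one occurs twice, Adam can repeat the part of the play between the two occurrences forever. The resulting play follows $\sigma$, and its labels have a thread with infinitely many strict steps. This is impossible, so the claim holds.

We now build a tree of actual plays whose classes follow $\sigma$. At each node we choose an actual move in the class prescribed by $\sigma$, and we add one child for each witness. Eve is never stuck, since $\sigma$ is winning. The class fixes all integer parts, and it says which fractional parts equal a mark of the current position. We call the other fractional parts \emph{new}. There are fewer than $M$ of them, and we may place them freely as long as we respect their prescribed order among themselves and relative to the marks.

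For a window $w$ at a node, let $\dep(w)$ be the largest number of strict steps of a thread that runs from the root to this node and ends in $w$. Such a thread exists because $[0,1]$ is always a window. By Claim~\ref{cl:depth}, $\dep(w)\le B$.

\emph{Placing the new points in general.}
Let $N=(2M)^{B+1}$. We maintain that all marks are multiples of $1/N$ and that every window $w$ has length
\begin{equation}\label{eq:inv}
|w|\ \ge\ (2M)^{-\dep(w)} .
\end{equation}
This holds at the root. Consider a node with position $p$. Call a window a \emph{gap} if it has no mark in its interior. By~\eqref{eq:inv}, a gap $[x,y]$ has length $\ell/N$ for an integer $\ell\ge 2M$. If it must receive $k<M$ distinct new points, we put them at $x+j\fl{\ell/M}/N$ for $j=1,\dots,k$. They cut the gap into parts, each of length at least $\fl{\ell/M}/N\ge (y-x)/(2M)$.

Let $w'$ be a window at a child, and let $w$ be the smallest window of $p$ that contains $w'$. By minimality, $w'$ meets every gap of $w$ in an interval of positive length. Its endpoints are marks of $p$ or new points, so it contains a whole part of every gap of $w$. Hence $|w'|\ge|w|/(2M)$. If $w'\neq w$, then $\dep(w')\ge\dep(w)+1$. If $w'=w$, then $\dep(w')\ge\dep(w)$. In both cases~\eqref{eq:inv} holds for $w'$.

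\emph{Placing the new points when $P$ is one-ended.}
Now every position in the tree has $a=b$. Let $N=2M(B+1)+2$. We use non-zero fractional parts of the form $1/2+z/N$, and call the integer $z$ the \emph{offset}. If $\{a\}=0$, the new points receive the offsets $1,2,\dots$ in increasing order. Otherwise, let $z$ be the offset of $\{a\}$. The new points above $\{a\}$ receive the offsets $\max(z,0)+1,\max(z,0)+2,\dots$, and those below receive $\min(z,0)-1,\min(z,0)-2,\dots$ We maintain that, whenever $\{a\}\ne0$,
\begin{equation}\label{eq:inv2}
-M\cdot\dep([0,\{a\}])\ \le\ z\ \le\ M\cdot\dep([\{a\},1]).
\end{equation}
Let $(o',a',a')$ be the position of a child, with $\{a'\}\ne0$. If $\{a'\}=\{a\}$, the offset is unchanged and neither depth decreases. If $\{a'\}>\{a\}$, the new offset is positive and at most $M\cdot\dep([\{a\},1])+M$, while $\dep([\{a'\},1])\ge\dep([\{a\},1])+1$. This includes the case $\{a\}=0$. The case $\{a'\}<\{a\}$ is symmetric. So~\eqref{eq:inv2} is preserved. Consequently all offsets used in moves have absolute value at most $M(B+1)$, and all new points lie in $]0,1[$, as required.

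\emph{The fleet.}
In both cases, let $X$ be the set of all principal tokens in the tree. Their times are multiples of $1/N$ below $H$, so $|X|\le|V|(HN)^2$. The move at the root shows that $X$ satisfies the trigger-less rules. Let $t\in X$, and take a node at which $t$ is principal. The move at this node provides witnesses for each rule triggered by $t$. Replace each witness by the principal token of the corresponding child. By Lemma~\ref{lem:subst}, the statement remains true, and now its tokens belong to $X$. So $X$ satisfies the trigger rules.

From the same node, let Adam pick the witness of the predecessor rule of $t$, then that of the next principal token, and so on. By (W1), he eventually reaches a token for which Eve has chosen $\st(o)=0$. A position with a predecessor name fixes the value and the end time of any token that serves it. Hence the principal tokens that Adam has visited form, in reverse order, a timeline that ends with $t$ and has all its tokens in $X$. Take one such timeline for every $t\in X$. Each variable receives at least one, by the trigger-less rules added to $P$. The resulting fleet has token set $X$ and size at most $|X|$.
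\end{proof}

\subsection{Removing the horizon}\label{sec:line}

\paragraph{Line games.}
A \emph{line game} has a finite set $Q$ of states, each with an owner and a priority, an initial state $q_0$, and transitions $(q,z,q',k)$ with $z\in\{\mathit{zero},\mathit{positive}\}$ and $k\in\{-1,0,1\}$. On a \emph{tape of length $H$} it is the parity game with vertices $(q,i)$, for $0\le i<H$, that starts at $(q_0,0)$. A transition leads from $(q,i)$ to $(q',i+k)$ if $z$ describes $i$ correctly and $0\le i+k<H$. We call $i$ the \emph{cell} of the head. The next lemma is a variant of the results in~\cite{Var98,Ser06}; we include the usual argument.

\begin{lemma}\label{lem:line}
For a line game with $n$ states, one can decide in space polynomial in $n$ whether Eve wins on some tape. If she does, she wins on a tape of length $2^{O(n^3)}$.
\end{lemma}
\begin{proof}
By positional determinacy, Eve wins on a tape if and only if the game has a subgraph $S$ with the following properties. It contains $(q_0,0)$, each of its Eve vertices keeps one outgoing edge, each of its Adam vertices keeps all of them, and the largest priority on each of its cycles is even.

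A nondeterministic finite automaton can guess $S$ from left to right. At cell $i$ it guesses whether the cell is the last one, the vertices and edges of $S$ inside the cell, and the edges between cells $i$ and $i+1$. It checks the local conditions. It also stores all triples $(q,q',r)$ such that $S$ has a non-empty path from $(q,i)$ to $(q',i)$, within the cells $0,\dots,i$, whose largest priority is $r$. These triples are computed by transitive closure from the triples of cell $i-1$ and the guessed edges. The automaton rejects if it finds $(q,q,r)$ with $r$ odd. Every cycle is examined at its rightmost cell, so the automaton accepts exactly the lengths on which Eve wins. Its states have $O(n^3)$ bits and its transitions can be checked in polynomial time. Both assertions follow, the first by Savitch's theorem.
\end{proof}

\paragraph{Sketches.}
Let $K\ge1$ be at least twice the largest constant in $P$, and minimal with this property. Every atom and duration constraint compares a difference of two times, one of which may be $0$, with integers of absolute value at most $K$.

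Given a position $(o,a,b)$ and a move, consider the tuple formed by $0$, $a$, $b$, and all times of the move. Its distinct integer parts $0=z_0<z_1<\dots<z_r$ are its \emph{levels}. Its \emph{sketch} records
\begin{itemize}
\item the names, values, and statements involved;
\item the order of the fractional parts, and the index of the level of each entry;
\item the truncated distances $\min(z_{j+1}-z_j,K+1)$ for $0\le j<r$.
\end{itemize}
A \emph{realization} of a sketch is any sequence of integers $0=z_0<\dots<z_r$ with these truncated distances. A class $[p,m]$ is determined by its sketch and its realization.

If a recorded distance between the levels of two entries is $K+1$, the entries differ by more than $K$, with a known sign. Otherwise the sketch gives the exact difference of their integer parts. Thus the sketch determines the truth of all atoms, duration constraints, and equalities between entries. In particular, whether the tuple is a legal move depends only on the sketch, except for the condition $z_r<H$. A sketch has polynomially many bits, and its legality can be checked in polynomial time.

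\begin{proposition}\label{prop:line}
For a narrow domain $P$, one can construct in exponential time a line game such that, for every $H$, Eve wins on the tape of length $H$ if and only if she wins $\G(P,H)$.
\end{proposition}
\begin{proof}
The \emph{profile} of a position $(o,a,b)$ consists of $o$, the order of the marks, and the number $\fl{b}-\fl{a}$. The class of the position is determined by its profile and $\fl{a}$. Since $P$ is narrow, every anchor satisfies $b-a\le K$. This has two consequences. Only exponentially many profiles are reachable. Moreover, for each witness, a legal sketch determines the profile of the next position $(o',a',b')$, the index of the level of $a'$, and the label of the round.

We represent a vertex $([p],d)$ by a state that stores $d$ and the profile of $p$, with the head on cell $\fl{a}$. This state has the priority of $d$, and all other states have priority $0$. A round is played as follows.
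\begin{enumerate}
\item Eve chooses a legal sketch that agrees with the profile. Let $j$ be the index of the level of $a$.
\item Adam chooses a direction, left or right.
\item Adam either stops or continues.
\begin{itemize}
\item To stop, he picks a witness whose $a'$ is on level $j$. The next round starts on the current cell, with the new profile and the new state of $\mathcal{D}$.
\item If he continues and there is a next level in his direction, Eve walks the head in that direction. She walks exactly the recorded distance if it is at most $K$, and any distance of at least $K+1$ otherwise. She loses if the tape is too short. Then $j$ is updated and step~3 is repeated.
\item If he continues and there is no next level, the play ends. Eve wins, unless the direction is left and the head is not on cell $0$.
\end{itemize}
\end{enumerate}
During a round, the state stores $d$, the sketch, the direction, $j$, and a counter up to $K+1$. So there are exponentially many states. Each round is finite, because the head moves in one direction only.

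Consider a way for Eve to play one round without losing during that round. It fixes a sketch, and it fixes the cells at which her walks end, in either direction, if Adam never stops. Together with the starting cell, these cells form a single realization of the sketch with $z_r<H$. They therefore define a move of Eve in $\G(P,H)$. If Adam does stop, he stops on one of these cells, since the play up to that moment is the same. Hence the vertices at which the next round can start are exactly the successors of this move in $\G(P,H)$.

Conversely, every move in $\G(P,H)$ gives such a way to play, with the same outcomes: Eve announces its sketch and walks to its levels. So strategies translate round by round in both directions. The additional priorities $0$ do not affect the winner.
\end{proof}

\paragraph{Conclusion of the construction.}
We can now state the upper bounds.

\begin{theorem}\label{thm:upper}
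\leavevmode
\begin{enumerate}
\item The fleet problem with horizon is in \EXPTIME\ for arbitrary domains.
\item The fleet problem for narrow domains is in \EXPSPACE.
\item If a narrow domain $P$ has a fleet plan, it has one within a horizon doubly exponential in $|P|$, whose size and common denominator of all times are at most triply exponential. If $P$ is one-ended, they are at most doubly exponential.
\end{enumerate}
\end{theorem}
\begin{proof}
A vertex of $\G(P,H)$ has polynomially many bits in $|P|+\log H$, and the number of priorities is fixed. So the game can be built and solved in exponential time, and Proposition~\ref{prop:game} gives the first item.

Every fleet is within some horizon. By Propositions~\ref{prop:game} and~\ref{prop:line}, a narrow domain has a fleet plan if and only if Eve wins a line game of exponential size on some tape. Lemma~\ref{lem:line} gives the second item and a doubly exponential $H$. Then $B$ is doubly exponential, and the bounds in Proposition~\ref{prop:game} give the third item.
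\end{proof}

\section{Undecidability of the unrestricted fleet problem}\label{sec:undec}

A single timeline has only one token running through a given instant. A fleet can have arbitrarily many, and the two endpoints of a long token can then act as two counters.

\begin{theorem}\label{thm:undec}
The fleet problem is undecidable, even with one state variable and with statements that quantify one name, occurring in at most two interval atoms. This holds under both semantics, and also if all times are required to be integers.
\end{theorem}

\begin{proof}
We use a variant of Minsky's machines with one register~\cite{Min67}. Each location $q$ other than the halting one has integers $a,d\ge1$ and successors $\nxt(q,r)$ for $0\le r<d$. The machine starts in $(q_0,1)$ and moves from $(q,n)$ to
\[
(q',n')=\bigl(\nxt(q,r),\ a\fl{n/d}+r\bigr),\qquad\text{where } r=n\bmod d .
\]
With $d=1$ this multiplies $n$ by $a$. With $a=d$ it tests divisibility by $d$ and keeps $n$. With $a=1$ it divides a multiple of $d$ by $d$. Hence such a machine can simulate a deterministic two-counter machine by keeping $n=2^{c_1}3^{c_2}5^{k}$, where $c_1,c_2$ are the counters and $k$ is the number of simulated steps. For the machines obtained in this way, halting is undecidable, and $n$ is unbounded on every non-halting run.

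The state variable has a value $\idle$, and values $q^{\mathrm{in}}$, $q^{\mathrm{loop}}$, and $q^{\mathrm{call}}$ for each location $q$. All duration constraints are $[1,\infty[$. The only transitions go from $\idle$ to each $q^{\mathrm{loop}}$, and from $q^{\mathrm{in}}$ to $q^{\mathrm{call}}$. In particular, a token with value $q^{\mathrm{in}}$ always starts at $0$. The token $(q^{\mathrm{in}},0,n+1)$ encodes the configuration $(q,n)$.

We take the rule $\top\to\exists o[q_0^{\mathrm{in}}].\ \en(o)=2$. For each non-halting $q$, with constants $a$ and $d$, and each $v\in\{q^{\mathrm{in}},q^{\mathrm{loop}}\}$, we also take
\begin{align*}
o[v]\to{}&\bigl(\exists o'[q^{\mathrm{loop}}].\ \st(o')=\st(o)+a\ \wedge\ \en(o')=\en(o)+a-d\bigr)\\
&\vee\bigvee_{0\le r<d}\exists o'[\nxt(q,r)^{\mathrm{call}}].\ \en(o)-\st(o)=r+1\ \wedge\ \st(o')=\en(o).
\end{align*}
Suppose that the trigger has integer duration $\ell$. The first statement asks for a token of duration $\ell-d$, so it needs $\ell>d$. The other statements need $\ell\le d$. Hence a fleet plan that contains $(q^{\mathrm{in}},0,n+1)$ also contains the tokens
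\[
\bigl(q^{\mathrm{loop}},\ ja,\ ja+n+1-jd\bigr),\qquad 1\le j\le\fl{n/d}.
\]
The last token of this chain, which is the encoding token itself if $n<d$, has duration $(n\bmod d)+1$ and ends at $n'+1$. So a token with value $(q')^{\mathrm{call}}$ starts at $n'+1>0$. Its predecessor must be $((q')^{\mathrm{in}},0,n'+1)$. By induction, the plan encodes every configuration of the run. A fleet is finite, so the machine halts.

Conversely, suppose that the machine halts. Take the timeline consisting of $(q_0^{\mathrm{in}},0,2)$. For each loop token above, take a timeline in which it follows one $\idle$ token. For each non-initial configuration, take its encoding token followed by a call token of duration $1$. This is a fleet plan with integer times. Every witness starts after its trigger, so it is also a fleet plan under the future semantics.
\end{proof}

\section{Hardness and fleet size for narrow domains}\label{sec:lower}

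We now match the bounds of Theorem~\ref{thm:upper}. The idea is that a spare timeline can carry one symbol over an exact distance.

\begin{theorem}\label{thm:hard}
The fleet problem is \EXPSPACE-hard, and the fleet problem with horizon is \EXPTIME-hard. Both bounds hold under either semantics, with one state variable, bounded durations, and simple rules whose interval atoms all have the form $\st(o')-\st(o)\in[0,1]$.
\end{theorem}

\begin{proof}
As in~\cite{JOS20}, we describe a computation by a recurrence. Take a deterministic Turing machine that starts on a blank tape and stays within $L-1$ cells, where $L\ge3$ is given in binary. Its input is built into its finite control. Write each configuration as a word of length $L$ that begins with a separator $\#$, repeat a halting configuration forever, and concatenate these words into $w_0w_1\cdots\in\Gamma^\omega$. Then $w_0\cdots w_L=\#\,\iota\,\square^{L-2}\,\#$, where $\square$ is the blank and $\iota$ is a blank scanned in the initial state. Moreover,
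\[
w_i=f(w_{i-L-1},\,w_{i-L},\,w_{i-L+1})\qquad\text{for } i>L,
\]
for a function $f:\Gamma^3\to\Gamma$ whose table is computable in polynomial time. We may assume that the machine accepts if and only if a special symbol $\acc$ occurs. Deciding this is \EXPSPACE-hard.

The state variable has the values $\idle$, the symbols $a\in\Gamma$, and $\wait(a,d)$ and $\echo(a,d)$ for $a\in\Gamma$ and $d\in\{L-1,L,L+1\}$. The duration of $\wait(a,d)$ is exactly $2d$, and all other durations are exactly $2$. The value $\idle$ may be followed by $\idle$, by any $a\in\Gamma$, or by any $\wait(a,d)$. The value $\wait(a,d)$ may be followed by $\echo(a,d)$. There are no other transitions.

All times in a fleet are even. So the atom $\st(o')-\st(o)\in[0,1]$, written $o\approx o'$, says that the two tokens start together. The rules are $\top\to\exists o[\acc].\top$ and, for all $a$ and $d$,
\begin{align*}
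o[\wait(a,d)]\to{}&\exists o'[a].\ o\approx o',\\
o[a]\to{}&\bigvee_{[i,j]}\bigl(2i\le\st(o)\le 2j\bigr)\ \vee\bigvee_{f(b_1,b_2,b_3)=a}\mathcal{E}_{b_1,b_2,b_3}.
\end{align*}
Here $[i,j]$ ranges over the maximal blocks of the symbol $a$ in $w_0\cdots w_L$, of which there are four over all symbols. An empty right-hand side stands for an unsatisfiable atom. The statement $\mathcal{E}_{b_1,b_2,b_3}$ is
\[
\exists o_1[\echo(b_1,L+1)]\ \exists o_2[\echo(b_2,L)]\ \exists o_3[\echo(b_3,L-1)].\ \ \st(o)>2L\wedge\bigwedge_{k=1}^{3}o\approx o_k .
\]
The rules are simple, and the two semantics coincide for them.

In a fleet plan, an $\echo(b,d)$ token that starts at $2i>0$ follows a $\wait(b,d)$ token that starts at $2(i-d)$. So a token with value $b$ starts at $2(i-d)$. By induction on $i$, every token with a value in $\Gamma$ that starts at $2i$ has value $w_i$. Hence $\acc$ occurs in the sequence.

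Conversely, suppose that $w_m=\acc$. For all $i\le m$ and all three $d$, take the timelines with the value sequences
\[
\idle^{\,i}\ w_i\qquad\text{and}\qquad \idle^{\,i}\ \wait(w_i,d)\ \echo(w_i,d).
\]
They form a fleet plan within horizon $2(m+L+3)$.

If the machine runs in exponential time, we can compute in binary a number $m_0$ such that $\acc$ occurs by index $m_0$ if it occurs at all. The same domain with horizon $2(m_0+L+3)$ then gives \EXPTIME-hardness.
\end{proof}

Under the future semantics, these domains belong to the fragment for which the TP problem is in \PSPACE~\cite{BMMP18}. Theorems~\ref{thm:upper}, \ref{thm:undec}, and~\ref{thm:hard} establish the last column of Table~\ref{tab}. It remains to show that very large fleets can be necessary.

\begin{theorem}\label{thm:size}
For every $n$ there are domains $P_n$ and $P'_n$, with bounded durations and of size polynomial in $n$, that have fleet plans and satisfy the following.
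\begin{enumerate}
\item The rules of $P_n$ are simple, and every fleet plan of $P_n$ has size at least $2^{2^n}$.
\item Every fleet plan of $P'_n$ has size at least $2^{2^{2^n}}$. If its times are multiples of $1/N$, then $N\ge 2^{2^{2^n}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_n$ be the domain of Theorem~\ref{thm:hard} for a machine of polynomial size that marks off $2^n$ cells, counts through all binary words of this length, and accepts. Every index $m$ with $w_m=\acc$ satisfies $m\ge L\cdot2^{2^n}$. In a fleet plan, a token with a value in $\Gamma$ that starts at $2i$, with $i>L$, forces another one at $2(i-L)$. So there are at least $m/L\ge 2^{2^n}$ such tokens. Each is the last token of its timeline, which proves the first item.

For $P'_n$, add a variable with values $\pad$ and $\piece$, both with duration constraint $]0,1]$, and with $T(\pad)=\{\pad,\piece\}$ and $T(\piece)=\emptyset$. Add the rules
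\begin{align*}
o[\acc]\to{}&\exists o'[\piece].\ \st(o')=\st(o),\\
o[\piece]\to{}&\st(o)<1\ \vee\ \exists o_1[\piece]\,\exists o_2[\piece].\\
&\qquad\st(o_1)=\st(o)-1\ \wedge\ \en(o_1)=\st(o_2)\ \wedge\ \en(o_2)=\en(o)-1 .
\end{align*}
Every fleet plan has a $\piece$ token inside $[2m,2m+1]$, for some $m$ with $w_m=\acc$. A $\piece$ token inside $[k,k+1]$, with $k\ge1$, forces two $\piece$ tokens that partition its translate in $[k-1,k]$. So $[0,1]$ contains $2^{2m}$ such tokens, with positive durations and disjoint interiors. Each is the last token of its timeline. This gives both lower bounds.

Finally, $P'_n$ has a fleet plan. Take the fleet from the proof of Theorem~\ref{thm:hard} for the least $m$ with $w_m=\acc$. For $0\le j\le 2m$, divide $[2m-j,2m-j+1]$ into $2^j$ equal $\piece$ tokens. Put each on its own timeline, preceded by $\pad$ tokens unless it starts at $0$.
\end{proof}

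\section{Conclusions and future work}\label{sec:concl}

For simple rules and for bounded durations, the undecidability of dense-time TP depends on having a prescribed number of timelines. If every variable may be replicated, both problems are \EXPSPACE-complete under the standard semantics, and the worst-case fleet size is doubly and triply exponential, respectively. The least size for a given domain cannot be computed in either class, since it equals $|SV|$ exactly when an ordinary plan exists. Without narrowness the fleet problem is undecidable, although it is \EXPTIME-complete once a horizon is given.

One entry of Table~\ref{tab} remains open. Under the future semantics, a simple rule that links the end of a token of unbounded duration also bounds its start from below, so $P^f$ need not be narrow. Proposition~\ref{prop:line} then does not apply. The reduction of Section~\ref{sec:undec} does not apply either, since it fixes both endpoints exactly. We do not know whether this case is decidable without a horizon.

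\end{document}
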